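\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\om}{\omega}
\newcommand{\uh}{\widehat{u}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dom}{\,\mathrm{d}\omega}
\numberwithin{equation}{section}

\begin{document}

\title{Locking of unsupervised Legendre--Galerkin neural networks for elliptic PDEs with rough parametric coefficients}
\author{Claude}
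\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unsupervised Legendre--Galerkin neural network (ULGNet) predicts $N$ spectral coefficients of the solution of a parametric PDE with a network of width $n$, trained on the sum of the squared Galerkin residuals. It is known to converge when $N$ is fixed. In this paper, we let the input parametrize the diffusion coefficient of a two-point boundary value problem, and we study the global minimizers of the loss as $N$ grows. If the coefficient is H\"older continuous with exponent larger than $1/2$, they converge without any relation between $N$ and $n$. This exponent is sharp: for an explicit coefficient of class $C^{1/2}$, they converge to zero, whatever the forcing, as soon as $N/n\to\infty$. For a moving interface and $N\geq n\log n$, the minimal loss is $\Gamma/\log n+\mathcal{O}(\log^{-2}n)$ with an explicit constant $\Gamma$, and the error of the minimizers is of exact order $1/\log n$, although the same networks can achieve the error $\mathcal{O}(n^{-1/2})$. The proofs combine a fractional Sobolev representation of the loss, the low rank of the output layer, and a capacity estimate for Legendre expansions.
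\end{abstract}

\section{Introduction}
Neural networks are now widely used as surrogates for parametric partial differential equations (PDEs). Most are trained on precomputed solutions, which can be expensive to generate. The unsupervised Legendre--Galerkin neural network (ULGNet) of \cite{CKH} avoids this cost. The network returns the coefficients of the solution in Shen's basis \cite{Shen}, so that the boundary conditions hold exactly, and it is trained on the squared residuals of the Galerkin equations. Later methods built on this principle also accept the coefficients of the PDE as input \cite{SCLON,HKL}.

The convergence of the ULGNet was proved by Ko, Yun and Hong \cite{KYH}. In their analysis the input parametrizes the forcing term, the number $N$ of basis functions is fixed, and the sample size and the network size $n$ tend to infinity. For the finite element version of the method, Hong, Ko and Lee \cite{HKL} followed the dependence on the discretization, again with the forcing as input. Their quasi-optimality constant is the square of the condition number of the Galerkin matrix. Such upper bounds deteriorate under refinement, but they do not tell whether the minimizers do.

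It is also well understood that a sum of squared weak residuals depends on the test basis and need not be equivalent to the error. This has led to robust, or variationally correct, loss functions \cite{RVPINN,BDO,QDC}, and to preconditioned losses that accelerate the optimization \cite{WMZ}. The closest negative result we know is due to Luo and Zhou \cite{LZ}, who showed that physics-informed networks in strong form are biased towards a modified equation when the coefficient is discontinuous. There the collocation points miss the interface, so the loss is inconsistent. The ULGNet has no such defect, since its loss vanishes exactly at the Galerkin solution, which converges for every bounded elliptic coefficient.

The aim of this paper is to answer the following question: \emph{if the input of the ULGNet is the diffusion coefficient, do the minimizers of the loss still approach the solution when the spectral discretization is refined?} We consider, for $\nu\geq0$,
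\begin{equation}\label{pde}
-(a(x;\om)u')'+\nu u=f\quad\text{in }I=(-1,1),\qquad u(\pm1)=0,
\end{equation}
and networks of width $n$ and arbitrary depth, with either a linear output layer or the bounded output layer of \cite{KYH}. The answer depends on the regularity of $a$.
\begin{itemize}
\item If $a\in C^\gamma$ with $\gamma>1/2$, the $H^1$ error is $\mathcal{O}(N^{-\gamma}+n^{1/2-\gamma})$ for all $N$ and $n$ (Theorem \ref{thm_holder}).
\item For an explicit $a\in C^{1/2}$ and every $f\in L^2(I)$, the minimizers converge to \emph{zero} whenever $N/n\to\infty$ (Theorem \ref{thm_collapse}). Convergence to $u$ also fails in every higher dimension (Theorem \ref{thm_dim}).
\item If $a$ jumps at $x=\om$ and $N\geq n\log n$, the error of the minimizers is of \emph{exact order $1/\log n$} in both $L^2$ and $H^1$, whereas the best network has error $\mathcal{O}(n^{-1/2})$. We also determine the minimal loss with its leading constant (Theorem \ref{thm_main}).
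\end{itemize}
To our knowledge, these are the first results showing that the minimizers of such a Galerkin operator network lose their rate, or their limit, under refinement. They concern global minimizers of the population loss, so a better optimizer or a larger sample does not remove the effect.

The reason is that Shen's normalization makes the loss an $H^{1/2}$-type norm of the error in the flux $au'$. The exact flux is smooth because the singularities of $u'$ cancel those of $a$. A network of width $n$ cannot reproduce this cancellation at degrees far above $n$, and it can then keep the flux regular only by making it vanish where $a$ is rough. This is a form of locking, in the sense familiar from finite elements \cite{BS}. Two ideas in the proofs are known from other contexts. One is that moving jumps are poorly approximated by linear spaces \cite{OR,LMHM}. The other is the logarithmic relation between point values and the $H^{1/2}$ norm of a polynomial \cite{BCMP}.

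Section \ref{sec_prelim} describes the setting and the structure of the loss. H\"older continuous coefficients are studied in Section \ref{sec_holder} and the moving interface in Section \ref{sec_jump}. We conclude in Section \ref{sec_con}.

\section{Preliminaries and mathematical setting}\label{sec_prelim}
The parameter $\om$ is uniformly distributed on $\Omega=[-\frac12,\frac12]$, and $\E$ denotes the integral over $\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(I)$, and we often omit the argument $\om$. We assume $f\in L^2(I)$ and $0<a_{\min}\leq a\leq a_{\max}$, and we put $b=1/a$. The weak solution $u\in H^1_0(I)$ of \eqref{pde} satisfies $\|u'\|\leq\|f\|/a_{\min}$. Its flux $q=au'$ satisfies $q'=\nu u-f$, and is therefore bounded in $H^1(I)$ uniformly in $\om$.

The constants $C$, and those implied by $\lesssim$, $\asymp$ and $\mathcal{O}$, may depend on the data of \eqref{pde} and on the output activation $\tau$ introduced below. They never depend on $N$, $n$, $\om$, or on the depth and the weights of the network.

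\subsection{Legendre expansions}
Let $L_j$ be the Legendre polynomials and let $\lambda_j=j+\frac12$, so that the functions $p_j=\lambda_j^{1/2}L_j$ are orthonormal. We write $g_j=(g,p_j)$. Let $P_m$ be the orthogonal projection onto the space $\PP_m$ of polynomials of degree at most $m$, and let $Q_m=\mathrm{Id}-P_m$. For $g\in H^1(I)$, the Legendre differential equation gives
\[
[g]^2:=\int_I(1-x^2)|g'|^2\dx=\sum_{j\geq1}j(j+1)g_j^2 .
\]
We shall also use the quantities
\[
\|g\|_*^2=\sum_{j\geq0}\lambda_jg_j^2,\qquad |g|_N^2=\sum_{j=1}^N\lambda_jg_j^2,\qquad D_m(g)^2=\sum_{j\geq1}\min\{1,j/m\}^2g_j^2 .
\]
The norm $\|\cdot\|_*$ lies halfway between $L^2$ and a weighted $H^1$ norm. Comparing coefficients, we obtain
\begin{gather}
\|Q_mg\|\leq D_m(g)\leq m^{-1}[g],\qquad [P_mg]\lesssim mD_m(g),\qquad |g|_N^2\lesssim\|g\|\,[g],\label{el1}\\
\|g\|_*^2=\tfrac12\|g\|^2+\sum_{m\geq0}\|Q_mg\|^2,\label{el2}\\
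\sup_{m\geq1}mD_m(g)^2+\sum_{m\geq1}D_m(g)^2+\sum_{l\geq0}4^lD_{4^l}(g)^2\lesssim\|g\|_*^2.\label{el3}
\end{gather}
The Dirichlet basis of the ULGNet, which we index from one, is
\begin{equation}\label{basis}
\phi_j=L_{j-1}-L_{j+1},\qquad \phi_j'=-2\lambda_j^{1/2}p_j,\qquad j\geq1 .
\end{equation}
The derivatives of the elements of $V_N=\operatorname{span}\{\phi_1,\dots,\phi_N\}$ are exactly the polynomials in $\PP_N$ with mean zero.

\begin{lemma}\label{lem_leg}
Let $\beta(\om)=\pi\sqrt{1-\om^2}$, and let $H_\om$ be the indicator function of $(\om,1)$. Uniformly for $\om\in\Omega$, $j\geq0$ and $1\leq K\leq m$, we have
\[
|p_j(\om)|\leq C,\qquad\sum_{K<j\leq m}L_j(\om)^2=\frac{\log(m/K)}{\beta(\om)}+\mathcal{O}(1),\qquad\|Q_mH_\om\|^2\asymp\frac1m .
\]
\end{lemma}
\begin{proof}
Write $\om=\cos\theta$. Laplace's formula \cite[Theorem 8.21.2]{Sz} states that, uniformly on $\Omega$,
\[
L_j(\om)=\Big(\frac{2}{\pi j\sin\theta}\Big)^{1/2}\cos\Big(\lambda_j\theta-\frac\pi4\Big)+\mathcal{O}(j^{-3/2}).
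\]
This gives the first claim. Since $(H_\om,p_j)=\phi_j(\om)/(2\lambda_j^{1/2})$, it also gives
\[
L_j(\om)^2=\frac{1+\sin(2\lambda_j\theta)}{\pi j\sin\theta}+\mathcal{O}(j^{-2}),\qquad
(H_\om,p_j)^2=\frac{(1-\sin(2\lambda_j\theta))\sin\theta}{\pi j^2}+\mathcal{O}(j^{-3}).
\]
The partial sums of $\sin(2\lambda_j\theta)$ are uniformly bounded. Summation by parts yields the second claim and $\|Q_mH_\om\|^2=\sin\theta/(\pi m)+\mathcal{O}(m^{-2})$. The third claim follows because $\|Q_mH_\om\|$ is nonincreasing in $m$.
\end{proof}

\subsection{The Legendre--Galerkin loss function}
For $\alpha:\Omega\to\R^N$, the predicted solution is $\uh=\sum_{j=1}^N\alpha_j\phi_j$. The population loss of the ULGNet and the error are
\[
\LL(\alpha)=\E\sum_{j=1}^N\big|(a\uh',\phi_j')+\nu(\uh,\phi_j)-(f,\phi_j)\big|^2,\qquad
\EE(\alpha)=\|u-\uh\|_{L^2(\Omega;H^1(I))}.
\]
The Galerkin solution $u_N\in V_N$ is the function for which all $N$ residuals vanish. With each $\alpha$ we associate
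\begin{equation}\label{notation}
v=\uh',\qquad e=u-\uh,\qquad \rho=ae'-\nu\int_{-1}^xe,\qquad y=av+\rho=q-\nu\int_{-1}^xe .
\end{equation}
Note that $\|\rho\|\lesssim\|e'\|$ and $\|y\|_{H^1(I)}\lesssim1+\|e\|$.

\begin{lemma}\label{lem_loss}
The following statements hold.
\begin{enumerate}[(i)]
\item $\LL(\alpha)=4\,\E|\rho|_N^2$.
\item $\|u'-u_N'\|\lesssim\|Q_Nu'\|$ and $\|e'\|^2\lesssim\|Q_Nu'\|^2+\sum_{j=1}^N\rho_j^2$.
\item If $v\in\PP_N$ and $z=P_N(av)$, then $\|v\|\lesssim\|z\|$ and $\|v-bz\|\lesssim\|Q_N(bz)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\varphi\in H^1_0(I)$, integration by parts gives $(ae',\varphi')+\nu(e,\varphi)=(\rho,\varphi')$. Taking $\varphi=\phi_j$ and using \eqref{basis}, we get (i). The first part of (ii) is C\'ea's lemma, since $P_Nu'$ has mean zero. For $\varphi=u_N-\uh$, Galerkin orthogonality gives $a_{\min}\|\varphi'\|^2\leq(\rho,\varphi')$, and the second part follows. In (iii), we have $(a(v-bz),p)=0$ for all $p\in\PP_N$. Hence $v$ is the orthogonal projection of $bz$ onto $\PP_N$ for the weight $a$, which implies both estimates.
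\end{proof}

\subsection{Feed-forward neural networks}
For $n\geq2$, let $\NN_n$ be the class of maps
\[
\alpha(\om)=\tau\big(W\psi(\om)+W_0\big),\qquad W\in\R^{N\times n},\quad W_0\in\R^N.
\]
Here $\psi:\Omega\to\R^n$ is the output of a given number of fully connected hidden layers of width $n$, with unrestricted weights and with the hyperbolic tangent, logistic or ReLU activation. The function $\tau$ acts componentwise. It is either the identity or a $C^2$ diffeomorphism of $\R$ onto $(-C_\alpha,C_\alpha)$, where $C_\alpha>\|f\|/a_{\min}$ is fixed. The second choice covers the bounded networks of \cite{KYH} with a sigmoid or hyperbolic tangent output.

We divide $\Omega$ into $\lfloor n/2\rfloor$ equal cells $\Omega_i$ with midpoints $\om_i$, so that $|\om-\om_i|\leq2/n$ on $\Omega_i$. Only the following two properties of $\NN_n$ will be used, together with the fact that $0\in\NN_n$.

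\begin{lemma}\label{lem_net}
\begin{enumerate}[(i)]
\item If $\alpha$ is constant on each cell and $\|\uh'\|<2C_\alpha$ on $\Omega$, then $\inf_{\NN_n}\LL\leq\LL(\alpha)$ and $\inf_{\NN_n}\EE\leq\EE(\alpha)$.
\item For every $\alpha\in\NN_n$ there is a space $Z\subset\PP_N$, independent of $\om$, such that $\dim Z\leq n+1$ and
\[
\dist(Q_mv,Q_mZ)\lesssim m^{-1/2}\|Q_mv\|^2\qquad\text{for all }m\geq1,\ \om\in\Omega .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{basis}, $|\alpha_j|\leq\|\uh'\|/2<C_\alpha$, so $\tau^{-1}(\alpha)$ is a well-defined step function. A unit step is a bounded almost everywhere limit of affine combinations of at most two neurons with increasing slopes. This remains true after further hidden layers with identity weight matrices and zero biases. Hence $\alpha$ is a bounded almost everywhere limit of elements of $\NN_n$, and dominated convergence applies.

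(ii) Let $t_0=\tau^{-1}(0)$ and $\widetilde\alpha_j=\tau'(t_0)(\tau^{-1}(\alpha_j)-t_0)$. The polynomial $\widetilde v=\sum_j\widetilde\alpha_j\phi_j'$ is an affine function of $\psi(\om)$, so it stays in a space $Z$ of dimension at most $n+1$. By Taylor's theorem, there is $\delta>0$ such that $|\widetilde\alpha_j-\alpha_j|\leq C\alpha_j^2$ whenever $|\alpha_j|\leq\delta$. For $j>m$ we have $|\alpha_j|\leq m^{-1/2}\|Q_mv\|$. If this bound is at most $\delta$, we compare $Q_mv$ with $Q_m\widetilde v$. Otherwise we compare it with zero.
\end{proof}

Since $\|u_N'\|\leq\|f\|/a_{\min}$, part (i) applies in particular to the choice
\begin{equation}\label{step}
\uh(\cdot\,;\om)=u_N(\cdot\,;\om_i)\quad\text{for }\om\in\Omega_i .
\end{equation}
Its residuals on $\Omega_i$ are $(c\,\uh',\phi_j')$, where $c=a(\cdot\,;\om)-a(\cdot\,;\om_i)$.

\subsection{Problem formulation}
Let $\LL^*_{N,n}=\inf_{\NN_n}\LL$. As the infimum need not be attained, we call $\alpha\in\NN_n$ an \emph{$\varepsilon$-minimizer} if $\LL(\alpha)\leq\LL^*_{N,n}+\varepsilon$. Our goal is to estimate $\EE(\alpha)$ for such networks in terms of both $N$ and $n$.

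This includes empirical minimizers when the number $M$ of samples tends to infinity first, as in \cite{KYH}. Indeed, for bounded $\tau$ and under the hypothesis made there that the Rademacher complexity of the loss class tends to zero, the empirical loss converges to $\LL$ uniformly on $\NN_n$, almost surely \cite[Theorem 4.10]{Wa}. Its minimizers are then $\varepsilon$-minimizers for any given $\varepsilon>0$ and all large $M$.

\section{Convergence analysis for H\"older continuous coefficients}\label{sec_holder}
We begin with a product estimate. Let $\osc(c,h)$ denote the modulus of continuity of $c\in C(\overline I)$.

\begin{lemma}\label{lem_mult}
For $c\in C(\overline I)$, $g\in L^2(I)$ and $m\geq1$, we have
\[
\|Q_m(cg)\|\lesssim\osc(c,1/m)\|g\|+\|c\|_\infty D_m(g).
\]
\end{lemma}
\begin{proof}
Let $\widetilde c$ be the piecewise linear interpolant of $c$ on the grid of spacing $1/m$. Both $\|c-\widetilde c\|_\infty$ and $m^{-1}\|\widetilde c\,'\|_\infty$ are at most $\osc(c,1/m)$. By \eqref{el1},
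\[
\|Q_m(cg)\|\leq\|cQ_mg\|+\|(c-\widetilde c)P_mg\|+m^{-1}[\widetilde c\,P_mg],
\]
and the claim follows from the product rule and \eqref{el1}.
\end{proof}

\subsection{Convergence above the exponent $1/2$}

\begin{theorem}\label{thm_holder}
Assume that $a\in C^\gamma(\overline I\times\Omega)$ with $\frac12<\gamma\leq1$. Then, for all $N\geq1$ and $n\geq2$, every $\varepsilon$-minimizer satisfies
\[
\EE(\alpha)\lesssim N^{-\gamma}+n^{1/2-\gamma}+\varepsilon^{1/2}.
\]
\end{theorem}
\begin{proof}
Since $u'=bq$, Lemma \ref{lem_mult} and \eqref{el1} give $\|Q_mu'\|\lesssim m^{-\gamma}$. By Lemma \ref{lem_loss}(ii) the same bound holds for $u_N'$, and hence $\|u_N'\|_*\leq C$ by \eqref{el2}. For the choice \eqref{step}, we have $\|c\|_\infty\lesssim n^{-\gamma}$ and $\osc(c,1/m)\lesssim\max\{m,n\}^{-\gamma}$. Therefore, by \eqref{el2}, \eqref{el3} and Lemma \ref{lem_mult},
\[
\|c\,\uh'\|_*^2\lesssim\sum_{m\geq1}\max\{m,n\}^{-2\gamma}+n^{-2\gamma}\|\uh'\|_*^2\lesssim n^{1-2\gamma}.
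\]
Thus $\LL^*_{N,n}\lesssim n^{1-2\gamma}$. Finally, Lemma \ref{lem_loss} gives $\EE(\alpha)^2\lesssim N^{-2\gamma}+\LL(\alpha)$ for every $\alpha$.
\end{proof}

\subsection{Collapse at the exponent $1/2$}
In the rest of this section, the coefficient is given by a dilated Weierstrass function:
\begin{equation}\label{weier}
\frac1{a(x;\om)}=b(x;\om)=2+\sum_{k\geq1}2^{-k}\cos(\xi_kx),\qquad\xi_k=4^k(2+\om).
\end{equation}
Then $\frac13\leq a\leq1$. Moreover, $a,b\in C^{1/2}(\overline I\times\Omega)$, because $\sum_k2^{-k}\min\{1,4^kh\}\lesssim h^{1/2}$.

Let $v\in\PP_N$, $z=P_N(av)$ and $R=\|z\|_*$. Lemma \ref{lem_mult} and \eqref{el3} give $\|Q_m(bz)\|\lesssim m^{-1/2}R$. Hence, by Lemma \ref{lem_loss}(iii), we have for all $m\geq1$
\begin{equation}\label{besov}
\|v\|\lesssim R,\qquad\|v-bz\|\lesssim N^{-1/2}R,\qquad\|Q_mv\|\lesssim m^{-1/2}R,\qquad[P_mv]\lesssim m^{1/2}R .
\end{equation}
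The last bound follows from the first and the third by summing over dyadic blocks of degrees. The next proposition shows that a family of low rank can keep $R$ bounded only by tending to zero.

\begin{proposition}\label{prop_collapse}
Let $N\to\infty$ and $n=n(N)$ with $N/n\to\infty$. For each $N$, let $v:\Omega\to\PP_N$ be measurable and let $Z\subset\PP_N$ be a space of dimension at most $Cn$. Assume that $\E\|P_N(av)\|_*^2\leq C$ and that
\begin{equation}\label{lowrank}
m^{1/2}\,\E\dist(Q_mv,Q_mZ)\to0\qquad\text{whenever }m=m(N)\to\infty .
\end{equation}
Then $\E\|v\|\to0$.
\end{proposition}
\begin{proof}
Fix a real $\chi\in C_c^\infty(I)$, on which the constants may now depend, and put $\FF g(\xi)=\int_I\chi(x)g(x)\exp(-\mathrm{i}\xi x)\dx$. We have $|\FF g(\xi)|\lesssim\|g\|$ and, integrating by parts,
\begin{equation}\label{ibp}
|\FF g(\xi)|\lesssim|\xi|^{-1}(\|g\|+[g]).
\end{equation}
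Fix also an integer $J\geq1$ and a power $T$ of $4$. Let $l$ be one of the $J$ consecutive integers starting from $\lceil\log_4\sqrt{nN}\,\rceil$, and let $m=4^l/T$. Then $m/n\to\infty$ and $4^l/N\to0$. We estimate $\FF(bz)(\xi_l)$ in two ways.

First, by \eqref{weier},
\[
\FF(bz)(\xi_l)=2\FF z(\xi_l)+\sum_{k\geq1}2^{-k-1}\big(\FF z(\xi_l-\xi_k)+\FF z(\xi_l+\xi_k)\big).
\]
One term equals $2^{-l-1}(z,\chi)$. In all the others, the argument $\xi$ of $\FF z$ satisfies $|\xi|\geq4^l$. For such $\xi$, splitting $z$ at the degree $4^l$ and using \eqref{ibp} and \eqref{el1} gives $|\FF z(\xi)|\lesssim D_{4^l}(z)+4^{-l}R$. Consequently,
\begin{equation}\label{first}
|(z,\chi)|\lesssim2^l|\FF(bz)(\xi_l)|+2^lD_{4^l}(z)+2^{-l}R .
\end{equation}

Second, let $\Pi$ be the orthogonal projection onto $Q_mZ$, and let $\{\zeta_i\}$ be an orthonormal basis of this space. As the basis does not depend on $\om$, Plancherel's theorem shows that $\Theta^2=\sum_i|\FF\zeta_i(\xi_l)|^2$ satisfies $\E\Theta^2\lesssim n4^{-l}$. We write
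\[
bz=(bz-v)+P_mv+\Pi Q_mv+(Q_mv-\Pi Q_mv).
\]
The third term contributes at most $\Theta\|Q_mv\|$ to $|\FF(bz)(\xi_l)|$. By \eqref{besov}, \eqref{ibp} and the Cauchy--Schwarz inequality on $\Omega$, the four terms give
\[
2^l\,\E|\FF(bz)(\xi_l)|\lesssim\Big(\frac{4^l}N\Big)^{1/2}+T^{-1/2}+\Big(\frac nm\Big)^{1/2}+(Tm)^{1/2}\,\E\dist(Q_mv,Q_mZ)=T^{-1/2}+o(1).
\]

We now average \eqref{first} over the $J$ values of $l$. By \eqref{el3}, the average of $2^lD_{4^l}(z)$ is at most $CJ^{-1/2}R$. Hence $\limsup\E|(z,\chi)|\lesssim T^{-1/2}+J^{-1/2}$. Since $T$ and $J$ are arbitrary, $\E|(z,\chi)|\to0$. By density, this extends to all $\chi\in L^2(I)$, so $\E\|P_Kz\|\to0$ for each fixed $K$. As $\E\|Q_Kz\|\lesssim K^{-1/2}$, we obtain $\E\|z\|\to0$, and Lemma \ref{lem_loss}(iii) completes the proof.
\end{proof}

\begin{theorem}\label{thm_collapse}
Let $a$ be given by \eqref{weier}, let $f\in L^2(I)$, and suppose that $N/n\to\infty$. Then every sequence of networks $\alpha\in\NN_n$ with bounded loss satisfies
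\[
\|\uh\|_{L^1(\Omega;H^1(I))}\to0 .
\]
In particular, this holds for every sequence of $\varepsilon$-minimizers with $\varepsilon$ bounded.
\end{theorem}
\begin{proof}
By Lemma \ref{lem_loss}(ii), $\|e'\|\lesssim1+|\rho|_N$. Since $P_N(av)=P_Ny-P_N\rho$, we get $R\lesssim\|y\|_{H^1(I)}+\|\rho\|+|\rho|_N\lesssim1+|\rho|_N$, so $\E R^2$ is bounded. Lemma \ref{lem_net}(ii) and \eqref{besov} give $m^{1/2}\dist(Q_mv,Q_mZ)\lesssim R^2/m$, which implies \eqref{lowrank}. Thus Proposition \ref{prop_collapse} applies. For the last statement, the zero network has $\rho=y$, and hence $\LL^*_{N,n}\leq\LL(0)\leq C$.
\end{proof}

\begin{remark}
For fixed $N$, the choice \eqref{step} shows that $\LL^*_{N,n}\to0$ as $n\to\infty$, so the minimizers converge to $u_N$, in agreement with \cite{KYH}. The limits in $N$ and $n$ therefore do not commute: one order gives $u$ and the other gives zero.
\end{remark}

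\subsection{Analysis in higher dimensions}
Let $d\geq2$ and $x=(x_1,x')\in I^d$. We consider $-\nabla\cdot(a(x_1;\om)\nabla u)+\nu u=f$ with homogeneous Dirichlet conditions. As in \cite{KYH}, the trial and test functions are $\phi_j(x_1)\Phi_k(x')$, where $\Phi_k$ runs over the tensor products of $\phi_1,\dots,\phi_N$, and the loss is the expected sum of the $N^d$ squared residuals. By \eqref{basis},
\begin{equation}\label{bessel}
\sum_{j\geq1}(g,\phi_j)^2\lesssim\|g\|^2 .
\end{equation}
Applying this in each variable, we see that the zero network, and hence any minimizer, has bounded loss.

\begin{theorem}\label{thm_dim}
Let $a$ be given by \eqref{weier}, let $0\neq f\in L^2(I^d)$, and suppose that $N/n\to\infty$. Then no sequence of networks of width $n$ with bounded loss converges to $u$ in $L^2(\Omega;H^1(I^d))$.
\end{theorem}
\begin{proof}
Suppose that $\uh\to u$, and write $\partial_1\uh=\sum_kv^{(k)}(x_1)\Phi_k(x')$. Lemma \ref{lem_net}(ii) applies to each $v^{(k)}$. Since $(\phi_i,L_j')=2\delta_{ij}$, the function $v^{(k)}$ is the integral of $\partial_1\uh$ against a fixed polynomial in $x'$. It therefore converges in $L^2(\Omega\times I)$, so that $\E\|Q_mv^{(k)}\|^2\to0$ as $m,N\to\infty$.

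Fix $k$ and let $v=\int\partial_1\uh\,\Phi_k\dx'$. As $(\phi_i,\phi_j)=0$ unless $|i-j|\in\{0,2\}$, this is a fixed linear combination of at most $3^{d-1}$ of the functions $v^{(k')}$. Hence \eqref{lowrank} holds with $Z$ the sum of the corresponding spaces. The residuals with second index $k$ are $(av,\phi_j')-(g,\phi_j)$, where
\[
g=\int\big((f-\nu\uh)\Phi_k-a\nabla_{x'}\uh\cdot\nabla_{x'}\Phi_k\big)\dx'
\]
is bounded in $L^2(\Omega\times I)$, as is $v$. By \eqref{bessel}, $\E\|P_N(av)\|_*^2$ is bounded. Proposition \ref{prop_collapse} now gives $\int\partial_1u\,\Phi_k\dx'=0$. Since $k$ is arbitrary, $\partial_1u=0$, and so $u=0$. This contradicts $f\neq0$.
\end{proof}

\section{Application to a moving interface}\label{sec_jump}
We return to one dimension and consider two materials separated at the point $\om$:
\begin{equation}\label{jump}
a(x;\om)=a_-\ \text{ for }x<\om,\qquad a(x;\om)=a_+\ \text{ for }x>\om,\qquad a_-\neq a_+ .
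\end{equation}
Thus $b=1/a_-+\kappa H_\om$ with $\kappa\neq0$. Let $\mu(\om)=q(\om;\om)$ be the exact flux through the interface, and define
\begin{equation}\label{gamma}
\Gamma=4\,\E[\beta\mu^2]=4\pi\int_\Omega\sqrt{1-\om^2}\,\mu(\om)^2\dom .
\end{equation}
We record two properties of the solution. The function $u'-\mu b=b(q-\mu)$ is bounded in $H^1(I)$, since $q-\mu$ vanishes at the interface. By Lemma \ref{lem_leg} and \eqref{el1},
\begin{equation}\label{tail}
\|Q_Nu'\|\lesssim N^{-1/2}.
\end{equation}
Next, $u'$ is uniformly bounded and $\|a(\cdot\,;\om)-a(\cdot\,;\om')\|\lesssim|\om-\om'|^{1/2}$. Subtracting the two weak formulations and using $q'=\nu u-f$, we obtain
\begin{equation}\label{cont}
\|u(\cdot\,;\om)-u(\cdot\,;\om')\|_{H^1(I)}+\|q(\cdot\,;\om)-q(\cdot\,;\om')\|_{H^1(I)}\lesssim|\om-\om'|^{1/2}.
\end{equation}
In particular, $\mu\in C^{1/2}(\Omega)$. We assume throughout that $\Gamma>0$, that is, that the interface carries some flux. For instance, if $\nu=0$ and $f=1$, then $\mu(0)=\frac{a_--a_+}{2(a_-+a_+)}\neq0$. We abbreviate $\Lambda=\log n$.

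\subsection{Lower bound for the loss}
The following lemma expresses the locking. For most $\om$, the predicted flux at the interface is controlled by $D_m$, a seminorm that vanishes on constants.

\begin{lemma}\label{lem_lock}
There is a constant $C_1\geq1$ with the following property. If $\alpha\in\NN_n$, $\EE(\alpha)\leq1$ and $n\leq m\leq N/C_1$, then there is a set $E_m\subset\Omega$ with $|E_m|\lesssim n/m$ such that
\[
|P_m(av)(\om)|\lesssim m^{1/2}D_m(P_N(av))\qquad\text{for all }\om\in\Omega\setminus E_m .
\]
On the left-hand side, both the spatial variable and the parameter are equal to $\om$.
\end{lemma}
\begin{proof}
Let $z=P_N(av)$, $t=(P_mz)(\om)$ and $h=Q_mH_\om$. We decompose
\[
bz=tb+b(P_mz-t)+bQ_mz .
\]
The middle term vanishes at the interface. It thus belongs to $H^1(I)$, with $[b(P_mz-t)]\lesssim[P_mz]$. By \eqref{el1}, $\|Q_m(bz)-\kappa th\|\lesssim D_m(z)$. Applying $Q_N$ and Lemma \ref{lem_leg}, we get $\|Q_N(bz)\|\lesssim D_m(z)+|t|N^{-1/2}$. Lemma \ref{lem_loss}(iii) then yields
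\begin{equation}\label{near}
\|Q_mv-\kappa th\|\lesssim D_m(z)+|t|N^{-1/2}.
\end{equation}

We now show that $Q_mv$ is rarely aligned with $h$. Let $Z$ be as in Lemma \ref{lem_net}(ii), and let $\Pi$ be the orthogonal projection onto $Q_mZ$. If $\zeta\perp\PP_m$ and $\varphi\in L^2(I)$, then by \eqref{el1}
\[
\Big|\int_I(H_\om,\zeta)\varphi(\om)\dom\Big|=\Big|\Big(\zeta,Q_m\int_{-1}^x\varphi\Big)\Big|\leq m^{-1}\|\zeta\|\|\varphi\|.
\]
Hence $\E(h,\zeta)^2\leq m^{-2}\|\zeta\|^2$. Summing over an orthonormal basis of $Q_mZ$ gives $\E\|\Pi h\|^2\leq(n+1)/m^2$. Let $E_m$ be the set where
\[
\|\Pi h\|>\tfrac14\|h\|\qquad\text{or}\qquad\dist(Q_mv,Q_mZ)>\tfrac14\|Q_mv\| .
\]
Since $\|h\|^2\asymp1/m$, the first event has measure $\mathcal{O}(n/m)$. By Lemma \ref{lem_net}(ii), the second implies $\|v\|^2\gtrsim m$, so it has measure $\mathcal{O}(1/m)$.

Outside $E_m$ we have $|(Q_mv,h)|\leq\frac12\|Q_mv\|\|h\|$. The left-hand side of \eqref{near} is then at least $\frac{\sqrt3}2|\kappa t|\|h\|\gtrsim|t|m^{-1/2}$. If $C_1$ is large, the last term of \eqref{near} can be absorbed, which proves the claim.
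\end{proof}

The error in the flux must therefore reach the value $\mu$ at the interface. The next proposition gives the cost of doing so with the degrees above $K$. We put
\[
\LL_{>K}=4\,\E\sum_{K<j\leq N}\lambda_j\rho_j^2,\qquad\LL_{\leq K}=\LL(\alpha)-\LL_{>K},\qquad\EE_K^2=\E\big(\|P_K\rho\|^2+\|e\|^2\big),
\]
and we note that $\EE_K\lesssim\EE(\alpha)$ uniformly in $K$.

\begin{proposition}\label{prop_lower}
If $\alpha\in\NN_n$, $\EE(\alpha)\leq1$, $N\geq C_1n$ and $1\leq K\leq n$, then
\[
\big(\log(n/K)+C\big)\LL_{>K}\geq\Gamma-C\big(K^{1/2}\EE_K+n^{-1/2}+n/N\big).
\]
\end{proposition}
\begin{proof}
Consider the degrees $m=2^in\leq N/C_1$ with $i\geq0$. Let $\Omega'$ be the set of $\om$ that lie outside $E_m$ for at least one of them, and let $m(\om)$ be the smallest such degree. By Lemma \ref{lem_lock}, the subset of $\Omega'$ where $m(\om)>2^in$ has measure $\mathcal{O}(2^{-i})$. Moreover, the largest degree exceeds $N/(2C_1)$. Hence
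\begin{equation}\label{stop}
|\Omega\setminus\Omega'|\lesssim n/N,\qquad\int_{\Omega'}\log\frac{m(\om)}n\dom\leq C .
\end{equation}

Fix $\om\in\Omega'$ and let $m=m(\om)$. By \eqref{notation},
\[
\mu(\om)=P_m(av)(\om)+P_m\rho(\om)+Q_my(\om)+\mathcal{O}(\|e\|).
\]
Since the $p_j$ are uniformly bounded on $\Omega$, the Legendre series of $y$ converges uniformly there, and
\[
|Q_my(\om)|+m^{1/2}D_m(y)\lesssim m^{-1/2}[y]\lesssim n^{-1/2}+\|e\|.
\]
We introduce two vectors and a diagonal matrix, all indexed by $K<j\leq N$:
\[
X_j=\lambda_j^{1/2}|\rho_j|,\qquad Y_j=|L_j(\om)|\mathbf{1}_{\{j\leq m\}},\qquad \Delta_{jj}=\min\{1,j/m\}^{1/2}.
\]
Then $|P_m\rho(\om)|\leq CK^{1/2}\|P_K\rho\|+X\cdot Y$ and $m^{1/2}D_m(P_N\rho)\leq K^{1/2}\|P_K\rho\|+|\Delta X|$. Applying Lemma \ref{lem_lock} with $av=y-\rho$, we arrive at
\begin{equation}\label{point}
|\mu(\om)|\leq CK^{1/2}(\|P_K\rho\|+\|e\|)+Cn^{-1/2}+X\cdot Y+C|\Delta X| .
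\end{equation}
The sum of the last two terms equals $X\cdot(Y+C\Delta s)$ for a suitable unit vector $s$. By Lemma \ref{lem_leg}, $|\Delta Y|^2\leq m^{-1}\sum_{j\leq m}jL_j(\om)^2\leq C$, and therefore
\[
|Y+C\Delta s|^2\leq|Y|^2+2C|\Delta Y|+C^2\leq\frac{\log(m/K)+C'}{\beta(\om)} .
\]
We multiply \eqref{point} by the bounded function $4\beta|\mu|$ and integrate over $\Omega'$. The Cauchy--Schwarz inequality and \eqref{stop} give
\[
\Gamma\leq C\big(K^{1/2}\EE_K+n^{-1/2}+n/N\big)+\Gamma^{1/2}\Big(\big(\log(n/K)+C\big)\LL_{>K}\Big)^{1/2}.
\]
The claim follows by applying $\sqrt{\Gamma t}\leq(\Gamma+t)/2$ to the last term.
\end{proof}

\subsection{Upper bound for the loss}
To match this bound, we construct a prediction whose derivative nearly vanishes on the whole cell containing the interface. It then does not need to locate the interface within that cell.

\begin{proposition}\label{prop_upper}
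If $n$ is sufficiently large and $N\geq n$, then $\LL^*_{N,n}\leq\Gamma\Lambda^{-1}+C\Lambda^{-2}$.
\end{proposition}
\begin{proof}
Fix a cell $\Omega_i$, and let $\bar q$, $\bar b$ and $\bar\mu$ denote $q$, $b$ and $\mu$ at the parameter $\om_i$. Define
\[
S=\sum_{j=1}^nL_j(\om_i)^2=\frac{\Lambda}{\beta(\om_i)}+\mathcal{O}(1),\qquad g=\frac{\bar\mu}S\sum_{j=1}^nL_j(\om_i)L_j .
\]
Then $g(\om_i)=\bar\mu$ and $g_j=\bar\mu\,p_j(\om_i)/(S\lambda_j)$ for $1\leq j\leq n$. It follows that $\|g\|\lesssim\Lambda^{-1}$, that $[g]\lesssim n^{1/2}\Lambda^{-1}$, and that for every $r\in L^2(I)$
\begin{equation}\label{expand}
|g+r|_N^2=\frac{\bar\mu^2}S+\frac{2\bar\mu}S\sum_{j=1}^nr_jp_j(\om_i)+|r|_N^2 .
\end{equation}
We call $r$ \emph{negligible} if $\sum_{j=1}^n|r_j|+|r|_N\lesssim\Lambda^{-1}$. By the Cauchy--Schwarz inequality and \eqref{el1}, each of the following conditions is sufficient:
\[
\text{(a) }[r]\lesssim\Lambda^{-1};\qquad
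\text{(b) }n^{1/2}\|r\|+n^{-1/2}[r]\lesssim\Lambda^{-1};\qquad
\text{(c) }N^{1/2}\|r\|\lesssim\Lambda^{-1}.
\]

Let $w=\bar q-g$, so that $w(\om_i)=0$ and $[w]\lesssim n^{1/2}\Lambda^{-1}$. Let $\eta$ be the piecewise linear cut-off function equal to $1$ for $|x-\om_i|\leq2/n$ and to $0$ for $|x-\om_i|\geq4/n$. Its support lies in $[-\frac34,\frac34]$, and $|w|\lesssim n^{-1/2}[w]\lesssim\Lambda^{-1}$ on this support. Hence $\eta w$ satisfies (b). Fix $\zeta\in C_c^\infty(\frac34,1)$ with integral one, and set
\[
v^*=\bar b(1-\eta)w-k\zeta,\qquad k=\int_I\bar b(1-\eta)w\dx .
\]
Since $\bar b\bar q=u'(\cdot\,;\om_i)$ has mean zero, $k=-(\bar b,g+\eta w)=\mathcal{O}(\Lambda^{-1})$. The function $v^*$ has mean zero and belongs to $H^1(I)$, with $[v^*]\lesssim n^{1/2}\Lambda^{-1}$. For $\om\in\Omega_i$, we define $\uh\in V_N$ by $\uh'=P_Nv^*$.

For these $\om$ we have $a(x;\om)\bar b(x)=1$ wherever $\eta(x)\neq1$. Therefore
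\[
ae'=g+(q-\bar q)+ka_+\zeta+\eta w+aQ_Nv^* .
\]
The second and third terms are $\mathcal{O}(\Lambda^{-1})$ in $H^1(I)$, by \eqref{cont}, and so satisfy (a). The last satisfies (c), since $\|Q_Nv^*\|\leq N^{-1}[v^*]$ and $N\geq n$. The same identity shows that $\|e'\|\lesssim\Lambda^{-1}$. Hence $\nu\int_{-1}^xe$ satisfies (a), and $\|\uh'\|<2C_\alpha$ for large $n$. We conclude that $\rho-g$ is negligible, and \eqref{expand} gives
\[
4|\rho|_N^2=4\beta(\om_i)\mu(\om_i)^2\Lambda^{-1}+\mathcal{O}(\Lambda^{-2})\qquad\text{on }\Omega_i .
\]
It remains to integrate over $\Omega$, using $\beta\mu^2\in C^{1/2}(\Omega)$, and to apply Lemma \ref{lem_net}(i).
\end{proof}

\subsection{Main theorem and the logarithmic rate}
The two bounds agree up to $\mathcal{O}(\Lambda^{-2})$. This precision allows us to pass from the loss to the error.

\begin{theorem}\label{thm_main}
Let $a$ be given by \eqref{jump}, assume that $\Gamma>0$, and fix $B>0$. For all sufficiently large $n$ and all $N\geq n\log n$, the following statements hold.
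\begin{enumerate}[(i)]
\item The minimal loss satisfies
\[
\LL^*_{N,n}=\frac{\Gamma}{\log n}+\mathcal{O}\Big(\frac1{\log^2n}\Big).
\]
\item Every $\varepsilon$-minimizer with $\varepsilon\leq B/\log^2n$ satisfies, with constants depending on $B$,
\[
\|u-\uh\|_{L^2(\Omega;L^2(I))}\asymp\|u-\uh\|_{L^2(\Omega;H^1(I))}\asymp\frac1{\log n}.
\]
\item We have $\inf_{\NN_n}\EE\lesssim n^{-1/2}$. However, there is a constant $\delta_0>0$ such that every $\alpha\in\NN_n$ with $\EE(\alpha)\leq\delta_0$ satisfies
\[
\LL(\alpha)\gtrsim\frac1{\log\big(2+n\,\EE(\alpha)^2\big)} .
\]
In particular, the loss of networks with error $\mathcal{O}(n^{-1/2})$ stays bounded away from zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\alpha$ be as in (ii) and write $\EE=\EE(\alpha)$. By Proposition \ref{prop_upper},
\begin{equation}\label{up}
\LL(\alpha)\leq\Gamma\Lambda^{-1}+C\Lambda^{-2}.
\end{equation}
Lemma \ref{lem_loss} and \eqref{tail} then give $\EE\leq1$ for large $n$. As $n/N\leq\Lambda^{-1}$, Proposition \ref{prop_lower} reads
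\begin{equation}\label{low}
(\Lambda-\log K+C)\LL_{>K}\geq\Gamma-CK^{1/2}\EE_K-C\Lambda^{-1},\qquad1\leq K\leq n .
\end{equation}

We first bound the error from above. Dropping $\log K$ in \eqref{low}, we obtain
\begin{equation}\label{low2}
\LL_{>K}\geq\Gamma\Lambda^{-1}-C\Lambda^{-2}-CK^{1/2}\EE\Lambda^{-1}.
\end{equation}
Together with \eqref{up}, this gives $\LL_{\leq K}\lesssim\Lambda^{-2}+K^{1/2}\EE\Lambda^{-1}$. We split the sum in Lemma \ref{lem_loss}(ii) into dyadic blocks and find
\[
\EE^2\lesssim\frac1N+\sum_{K=2^i\leq n}\frac{\LL_{\leq K}}K+\frac{\LL(\alpha)}n\lesssim\Lambda^{-2}+\EE\Lambda^{-1}.
\]
Hence $\EE\lesssim\Lambda^{-1}$. Now \eqref{low2} with $K=1$ gives $\LL(\alpha)\geq\Gamma\Lambda^{-1}-C\Lambda^{-2}$. Applying this to a $\Lambda^{-2}$-minimizer proves (i).

We next bound the error from below. Inserting $\LL_{>K}\leq\LL(\alpha)$ and \eqref{up} into \eqref{low}, we see that the leading terms cancel, and
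\[
CK^{1/2}\EE_K\geq(\Gamma\log K-C)\Lambda^{-1}.
\]
We fix $K$, independently of $n$ and $N$, so large that $\Gamma\log K\geq C+1$. Then $\EE_K\gtrsim\Lambda^{-1}$. For $p\in\PP_K$, integration by parts on both sides of the interface gives
\[
(ae',p)=(a_--a_+)e(\om)p(\om)-(ae,p').
\]
Since $e(\om)^2\leq2\|e\|\|e'\|$ and $K$ is fixed, it follows that
\[
\Lambda^{-2}\lesssim\EE_K^2\lesssim\|e\|_{L^2(\Omega;L^2(I))}\,\EE\lesssim\Lambda^{-1}\|e\|_{L^2(\Omega;L^2(I))}.
\]
This completes the proof of (ii).

The first claim in (iii) follows from the choice \eqref{step}, by Lemma \ref{lem_loss}(ii), \eqref{tail} and \eqref{cont}. For the second, we apply Proposition \ref{prop_lower} with $K=\min\{n,\lfloor\delta_0^2/\EE(\alpha)^2\rfloor\}$. Its right-hand side is at least $\Gamma/2$ if $\delta_0$ is small and $n$ is large, while $n/K\lesssim1+n\EE(\alpha)^2$.
\end{proof}

\begin{remark}
Refining the basis really does increase the error. Let $N\leq n$ and consider \eqref{step}. The function $c$ is bounded and supported in a subinterval of $\Omega$ of length at most $2/n$. Since $u'$ is bounded and $\|u'-u_N'\|\lesssim N^{-1/2}$, we have $\|c\,\uh'\|_{L^1(I)}\lesssim(nN)^{-1/2}$. As $|p_j|\leq C$ on $\Omega$, this gives $\LL^*_{N,n}\lesssim N/n$. By Lemma \ref{lem_loss}, every $n^{-1}$-minimizer then has $\EE^2\lesssim1/N+N/n$. At the same width, the error is thus $\mathcal{O}(n^{-1/4})$ for $N\asymp n^{1/2}$, but of order $1/\log n$ for all $N\geq n\log n$.
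\end{remark}

\begin{remark}\label{rem_cure}
In one dimension, both failures disappear if the $j$-th squared residual is divided by $\|\phi_j'\|^2=4j+2$. This is the known device of measuring the residual in the discrete dual norm \cite{RVPINN}. The loss becomes $\E\sum_{j=1}^N\rho_j^2\lesssim\EE(\alpha)^2$. Since $\|Q_Nu'\|\leq\|e'\|$ for every prediction, Lemma \ref{lem_loss}(ii) shows that its minimizers satisfy $\EE\lesssim\inf_{\NN_n}\EE$, uniformly in $N$ and $n$. Our results show that this scaling affects more than the speed of the optimization: it can decide the rate and the limit of the minimizers.
\end{remark}

\section{Conclusion}\label{sec_con}
We have studied the ULGNet under spectral refinement when its input is the diffusion coefficient. The H\"older exponent $1/2$ is the threshold for unconditional convergence, and at this exponent the minimizers can tend to zero. A moving interface is an intermediate case. There the minimizers converge at the exact rate $1/\log n$, and the loss prefers them to networks of the same size that are far more accurate. These effects come from the combination of a finite output rank with the normalization of the test functions, and they occur at every depth.

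Some questions remain. We have not determined the speed of the collapse in Theorem \ref{thm_collapse}, the exact error for the interface problem when $N$ is comparable to $n$, or the sharp rate for interfaces in several space dimensions. It would also be useful to know how many training samples are needed before the empirical minimizers exhibit the locking.

\end{document}
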